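\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\e}{\varepsilon}
\newcommand{\tilm}{\widetilde{M}}

\title[Restricted characteristic function on group-like elements]{The Restricted Characteristic Function Does Not Determine Measures on Group-like Elements}
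\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chevyrev and Lyons proved that a probability measure on the group-like tensors over $\R^d$ is determined by its characteristic function. Li, Lyu, Ni and Tao restricted this function to real tridiagonal skew-symmetric matrices, and showed that the restriction still recovers every tensor with non-zero radius of convergence. We prove that for $d\geq200$ the restriction does not determine measures: a continuum of mutually singular laws, with finite moments of all orders, agree on the tridiagonal matrices of every size and every norm.

The cause is the failure of a Liouville theorem. A Lie series with infinite radius of convergence that is bounded on all skew-symmetric matrices must vanish. We construct a non-zero one that is bounded on all the tridiagonal ones.
\end{abstract}
\maketitle

\section{Introduction}

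Let $\mathcal{G}(\R^d)$ be the group of group-like tensors with infinite radius of convergence (ROC). The characteristic function of a Borel probability measure $\mu$ on it is
\[
\Phi_\mu(M):=\Ex_{X\sim\mu}\big[\tilm(X)\big],
\]
where $M$ is a linear map from $\R^d$ to the skew-Hermitian matrices of some size, and $\tilm$ is its extension to an algebra homomorphism. Chevyrev--Lyons \cite[Corollary~4.12]{cl} proved that $\Phi_\mu$ determines $\mu$, with no moment assumption. This underlies the path characteristic function distance of \cite{pcf}.

Li--Lyu--Ni--Tao \cite{llnt} found that far fewer maps are needed to recover a tensor. Let $\mathfrak{t}(k,\R)$ be the space of real skew-symmetric $k\times k$ matrices whose $(i,j)$-entry vanishes unless $|i-j|=1$. Call $M$ \emph{tridiagonal} if it takes values in some $\mathfrak{t}(k,\R)$. They recover any $X$ of non-zero ROC from the matrices $\tilm(X)$ with $M$ tridiagonal. They deduce that the \emph{restricted} characteristic function separates laws of time-augmented paths whose expected signatures have infinite ROC. A moment assumption enters because tridiagonal maps are not closed under tensor products, so that the Stone--Weierstrass theorem is unavailable. We show that on $\mathcal{G}(\R^d)$ this is a true obstruction.

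\subsection{A Liouville question for Lie series}

Give $\R^d$ the $\ell_1$-norm and its tensor powers the projective norms. For a tensor series $X=(X_n)_{n\geq0}$ put $\|X\|_r:=\sum_n\|X_n\|r^n$. The series with $\|X\|_r<\infty$ form a Banach algebra $\E_r$, and $\E_\infty:=\bigcap_r\E_r$ is a Fr\'echet algebra containing $\mathcal{G}(\R^d)$.

Let $L\in\E_\infty$ be a non-zero Lie series, and choose a skew-symmetric $M$ with $\tilm(L)\neq0$. In the $n$-th tensor power of $M$, the image of $L$ has norm $n\|\tilm(L)\|$. Thus no non-zero Lie series is bounded on all skew-symmetric maps. Tensor powers are exactly what the tridiagonal family lacks, which suggests the following.

\begin{question}\label{q}
Can a non-zero Lie series of infinite ROC be bounded on all tridiagonal maps, uniformly in their size and their norm?
\end{question}

\subsection{Main Theorem}

The answer is affirmative once $d$ is large.

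\begin{theorem}\label{thm: main}
Let $d\geq200$. There is a non-zero Lie series $L\in\E_\infty$ such that, in the operator norm,
\[
\big\|\tilm(L)\big\|\leq1\qquad\text{for every }k\geq1\text{ and every linear }M:\R^d\to\mathfrak{t}(k,\R).
\]
\end{theorem}

Hence, along the one-parameter group $\exp(tL)$, tridiagonal maps see only the frequencies in $[-1,1]$. This has two consequences.

\begin{corollary}\label{cor: measures}
Let $d\geq200$. There are mutually singular probability measures $\mu_\theta$, $0\leq\theta<1$, on $\mathcal{G}(\R^d)$, with finite moments of all orders, such that $\Phi_{\mu_\theta}(M)$ is independent of $\theta$ for every tridiagonal $M$.
\end{corollary}

\begin{corollary}\label{cor: paths}
Let $d\geq200$. There are two sequences of random piecewise linear paths whose signature laws $\nu_n,\nu_n'$ converge weakly on $\mathcal{G}(\R^d)$ to mutually singular limits, although for every $R$
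\[
\sup\big\{\|\Phi_{\nu_n}(M)-\Phi_{\nu_n'}(M)\|:\ M\text{ tridiagonal of any size},\ \|M\|\leq R\big\}\longrightarrow0.
\]
\end{corollary}

These results should be compared with \cite{cl,llnt}, by which the unitary and the orthogonal families determine measures without moment assumptions. More recently, Zhao \cite[\S19]{zhao} used tridiagonal developments to show that an expected signature of positive ROC determines the law. The earlier results on the tridiagonal family that we know of are all positive ones.

Two limitations should be noted. The number $200$ is not optimised, and we do not settle the range $2\leq d<200$. Also, the $\mu_\theta$ live on limits of signatures: our $L$ has no linear term, so by \cite[Theorem~1.1]{bog} no $\exp(tL)$ with $t\neq0$ is the signature of a bounded variation path. We make no claim about the determination of laws carried by signatures of paths, with or without time augmentation.

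\subsection{Method and related work}

We follow the scheme of Carleman's approximation theorem \cite{carleman}. A polynomial is corrected on larger and larger real sets, by terms that are small on larger and larger complex balls. Approximation by Lie polynomials on families of matrices of one fixed size is familiar from ensemble control \cite{lk}. The difficulty here is to be uniform in the size, so we work in the $C^*$-algebra generated by all tridiagonal maps of bounded norm.

Several tools are borrowed. We use generalised eigenvectors as in Schnol's theorem \cite{cfks}, obtained from a randomly rooted limit in the manner of \cite{bs}. We use the Chebyshev expansion of the heat semigroup, after Carne \cite{carne}. The passage from Lie ideals to associative ideals is modelled on Herstein's theory \cite{herstein}.

\subsection{Organisation}

Notation is fixed in \S\ref{sec: notation}. In \S\ref{sec: small} we bound representations of small norm by tridiagonal maps with small entries. In \S\ref{sec: local} we construct Lie polynomials that are localised on a chain. Theorem~\ref{thm: main} is proved in \S\ref{sec: proof}, and its corollaries in \S\ref{sec: measures}.

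\section{Notations and preliminaries}\label{sec: notation}

A Lie series in the first $200$ coordinates serves in all higher dimensions. We therefore fix $d=200$ and $s:=d-1$.

\subsection{Polynomials and chains}

Let $x_1,\ldots,x_d$ be the standard basis of $\R^d$. Let $\Pol$ be the real algebra of non-commutative polynomials in them, and $\mathfrak{f}\subset\Pol$ the Lie polynomials. Write $u\mapsto u^*$ for the anti-automorphism with $x_i^*=-x_i$.

A \emph{chain} is a sequence $a=(a_j)_{j\in\Z}$ of linear forms on $\R^d$. We call integers \emph{sites}, and $a_j$ the \emph{coupling} of the edge $\{j,j+1\}$. A chain makes $\Pol$ act on sequences by
\begin{equation}\label{action}
x\,\delta_j=a_j(x)\,\delta_{j+1}-a_{j-1}(x)\,\delta_{j-1},\qquad x\in\R^d.
\end{equation}
Tridiagonal maps correspond to finitely supported chains. A \emph{component} is a maximal interval of sites joined by non-zero couplings. The finitely supported sequences on a component form a $\Pol$-module, which is generated by any two adjacent $\delta_j$.

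Let $\Omega_R$ be the compact space of chains with $\|a_j\|\leq R$ for all $j$. Let $N_R(u)$ be the supremum over $\Omega_R$ of the norm of $u$ on $\ell^2(\Z)$. By truncation, finitely supported chains give the same supremum. Clearly $N_R(u)\leq\|u\|_{2R}$.

\subsection{Markers}

A \emph{marker} is a run of $d$ consecutive couplings that are linearly independent. Put
\[
\St:=\sum_{\varsigma\in\Sigma_d}\operatorname{sgn}(\varsigma)\,x_{\varsigma(1)}\cdots x_{\varsigma(d)},\qquad \mathcal{J}:=\Pol\,\St\,\Pol,\qquad \mathfrak{i}_0:=\mathfrak{f}\cap\mathcal{J},\qquad \mathfrak{i}:=[\mathfrak{f},\mathfrak{i}_0],
\]
where linear spans are understood.

\begin{lemma}\label{lem: ideal}
The ideal $\mathcal{J}$ acts as zero on every component without a marker. Moreover $\mathfrak{i}\neq0$.
\end{lemma}

\begin{proof}
An entry of $\St$ is a signed sum, over walks of length $d$, of the determinant of the couplings traversed. A walk that turns repeats a coupling, so only markers contribute.

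In degree $md$, the quotient $\Pol/\mathcal{J}$ has dimension at most $(d^d-1)^m$. By Witt's formula, $\mathfrak{f}$ has dimension asymptotic to $d^{md}/(md)$ in that degree. Hence $\mathfrak{i}_0\neq0$, and $\mathfrak{i}\neq0$ because $\mathfrak{f}$ has trivial centre.
\end{proof}

Given a marker, number its couplings $a_0,\ldots,a_s$, let $y_0,\ldots,y_s$ be the dual basis, and put $K:=\operatorname{span}(y_1,\ldots,y_{s-1})$. Then $K$ preserves the span of the inner sites $1,\ldots,s$, and acts there by
\[
\sigma(y_l)=\omega_{l+1,l}.
\]
Here $\omega_{pq}\in\so(s)$ has entries $1$ at $(p,q)$, $-1$ at $(q,p)$, and $0$ elsewhere. The Lie polynomials in $K$ are mapped by $\sigma$ onto $\so(s)$.

\subsection{Operator algebras}

Fix $R>0$. Let $B$ be the $C^*$-algebra of bounded families of operators on the complex space $\ell^2(\Z)$, indexed by $\Omega_R$. Let $A\subset B$ be the $C^*$-subalgebra generated by $\Pol$, so that the norm of $A$ extends $N_R$. We regard $A^{**}\subset B^{**}$ as von Neumann algebras. Matrix transposition $b\mapsto b^\top$ preserves $A$ and extends to $A^{**}$.

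Let $\GG$ be the weak$^*$ closure of $\mathfrak{f}\otimes\C$ in $A^{**}$. It is a $*$-closed Lie algebra, and $Y^\top=-Y$ for $Y\in\GG$. For a unital representation $\pi$ of $A$ we write $\|u\|_\pi:=\|\pi(u)\|$. All markers below are taken from chains in $\Omega_R$, so $\sigma$ is continuous for the norm of $A$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] Every state of a $C^*$-algebra is a weak$^*$ limit of convex combinations of vector states from any faithful family of representations \cite[\S3.4]{dix}.
\item[(F2)] Every derivation of a von Neumann algebra is inner (Kadison--Sakai; \cite[\S4.1]{sakai}).
\item[(F3)] In a von Neumann algebra, the norm-closed convex hull of the unitary conjugates of any element meets the centre (Dixmier; \cite[\S8.3]{kr}).
\end{enumerate}

\section{Representations of small norm}\label{sec: small}

A chain with large couplings may contain a representation of small norm, for instance on slowly varying sequences. The aim of this section is to show that $\mathcal{J}$ gains nothing from this.

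\begin{proposition}\label{prop: small}
Let $\pi$ be a representation of $A$ with $\|x\|_\pi\leq r\|x\|$ for all $x\in\R^d$. Then $\|P\|_\pi\leq N_r(P)$ for every $P\in\mathcal{J}$.
\end{proposition}

The point is that the bound does not involve $R$.

\subsection{Generalised eigenvectors}

An \emph{anchor rule} is a Borel rule, commuting with shifts, that selects one site in some of the components of a chain.

\begin{lemma}\label{lem: root}
Fix an anchor rule, any representation $\pi$ of $A$, and $P\in\Pol$. Put $h:=P^*P$ and $\lambda:=\|h\|_\pi$. There are $a\in\Omega_R$ and a real sequence $\xi$ on the component $\Lambda$ of the site $0$, with $\xi_0=1$, such that:
\begin{enumerate}
\item $h\xi=\lambda\xi$ and $\xi_j=O(|j|)$;
\item $w^mu\xi\to0$ entrywise as $m\to\infty$, for all $u,w\in\Pol$ with $\|w\|_\pi<1$;
\item $\xi\in\ell^2(\Lambda)$ if $\Lambda$ has an anchor.
\end{enumerate}
\end{lemma}

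\begin{proof}
Take a state $\phi$ of $\pi(A)$ with $\phi(h)=\lambda$, so that $\phi((h-\lambda)^2)=0$. Finite chains can be placed side by side. Hence, by (F1), $\phi$ is a limit of vector states of finite chains. For each of these unit vectors, choose a random site with probability equal to the squared modulus of its entry. Shift that site to $0$, and divide the vector by that entry.

The resulting random pairs $(a,\xi)\in\Omega_R\times\C^\Z$ have $\xi_0=1$ and $\Ex|\xi_j|^2\leq1$, so they converge in law along a subsequence. Write $a^{(j)}:=(a_{i+j})_i$. Summing over the random site and using Fatou's lemma, we find that the limit satisfies
\begin{equation}\label{root}
\Ex|(u\xi)_j|^2\leq\phi(u^*u),\qquad \Ex\big[f(a^{(j)})|\xi_j|^2\big]\leq\Ex f(a).
\end{equation}
Here $u\in\Pol$, and $f\geq0$ is continuous, or Borel by regularity.

The first inequality gives (1) almost surely. For (2), write $w=\sum_ic_iw_i$, where the $w_i$ have rational coefficients, $|c_i|\leq c_i'\in\mathbb{Q}$, and $\sum_ic_i'\|w_i\|_\pi<1$. For a monomial $u$, the series
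\[
\sum_m\sum_{i_1,\ldots,i_m}c'_{i_1}\cdots c'_{i_m}\,\big|(w_{i_1}\cdots w_{i_m}u\xi)_j\big|
\]
has finite expectation. There are countably many such series, so (2) holds almost surely for all $u,w$ at once.

For (3), let $\mathcal{A}_k$ be the set of chains in which the component of $0$ has anchor $k$. If $a\in\mathcal{A}_k$ and $j\in\Lambda$, then $a^{(j)}\in\mathcal{A}_{k-j}$. Thus \eqref{root} gives
\[
\Ex\Big[1_{\mathcal{A}_k}\sum_{j\in\Lambda}|\xi_j|^2\Big]\leq\sum_j\mathbb{P}(\mathcal{A}_{k-j})\leq1.
\]
Take a typical pair, restrict $\xi$ to $\Lambda$, and pass to its real part.
\end{proof}

\begin{corollary}\label{cor: marker}
If $\pi(\St)\neq0$, then there is a marker such that $\|\sigma(u)\|\leq\|u\|_\pi$ for all real polynomials $u$ in $K$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem: root} to $P=\St$. By Lemma~\ref{lem: ideal}, $\Lambda$ contains a marker. The module $\Pol\xi$ cannot vanish at two adjacent sites. So its restriction to the inner sites is a non-zero $\sigma$-invariant subspace, and hence all of $\R^s$. By (2), $\sigma(u^*u)^m\to0$ whenever $\|u\|_\pi<1$.
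\end{proof}

\subsection{Thin modules}

For the rest of this section, $\pi$ and $r$ are as in Proposition~\ref{prop: small}.

\begin{definition}
Let $V$ be a real $\Pol$-module. A \underline{Hilbert quotient} of $V$ is a module map $t$ with dense range from $V$ to a real Hilbert space, on which each $x\in\R^d$ acts as a skew-adjoint operator of norm at most $r\|x\|$.

We call $V$ \underline{thin} if it is a union of subspaces $F_0\subset F_1\subset\cdots$ such that $\dim F_{k+1}/F_k\leq1$, $xF_k\subset F_{k+1}$ for all $x\in\R^d$, and some hyperplane of $\R^d$ annihilates $F_0$.
\end{definition}

Submodules and quotients of thin modules are thin.

\begin{lemma}\label{lem: hilbert}
\hfill
\begin{enumerate}
\item If a vector $v$ in a module satisfies $wv\neq v$ whenever $\|w\|_\pi<1$, then $\Pol v$ has a Hilbert quotient with $t(v)\neq0$.
\item On a Hilbert quotient of a thin module, every $P\in\mathcal{J}$ has norm at most $N_r(P)$.
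\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $g=\sum_iu_i^*u_i$ be a finite sum with all $u_iv=0$. If $\pi(g)$ were invertible, then $w=1-g/\|g\|_\pi$ would fix $v$ and have $\|w\|_\pi<1$. So each such $g$ is annihilated by a state of $\pi(A)$, and by compactness one state annihilates them all. Its GNS space, regarded as a real space, gives the quotient.

(2) Replace $F_k$ by the closure of $t(F_k)$, and choose $y$ outside the hyperplane. For $k\leq0$ define $F_{k-1}:=\{v\in F_k:yv\in F_k\}$. The flag, now indexed by $\Z$, still has increments of dimension at most one and satisfies $xF_k\subset F_{k+1}$.

The intersection of the $F_k$ is invariant. On it all $x$ act as multiples of $y$, so $P=0$ there. On its complement, unit vectors from the non-zero spaces $F_k\ominus F_{k-1}$ form an orthonormal basis. By skew-symmetry the action in this basis has the form \eqref{action}, with couplings of norm at most $r$.
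\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: small}]
A \emph{stretch} is a maximal interval, with at least one edge, whose couplings are non-zero and mutually parallel. It is \emph{large} if it is finite and contains a coupling of norm greater than $r$. Anchor a component at its leftmost end if it has an end. Failing that, use the leftmost end of an infinite stretch. Failing that, use the left end of the large stretch, if there is exactly one.

Take $a,\xi,\Lambda$ from Lemma~\ref{lem: root}. We must show that $\lambda\leq N_r(P)^2$. We may assume $\lambda>0$, so that $\Lambda$ contains a marker. Let $V$ be the module of finitely supported sequences on $\Lambda$. By Lemma~\ref{lem: root}(2), any $v\in V$ that is not orthogonal to $\Pol\xi$ satisfies the hypothesis of Lemma~\ref{lem: hilbert}(1).

The rest of the proof has four steps. In the first three, $\Lambda=\Z$ and $[m,n]$ is a large stretch.

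\smallskip
\noindent
{\bf Step~1.} Let $b$ be a form of norm one parallel to the couplings of the stretch. For $u$ supported on $[m,n]$,
\begin{equation}\label{stretch}
xu=b(x)\,Tu-a_{m-1}(x)\,u_m\,\delta_{m-1}+a_n(x)\,u_n\,\delta_{n+1},
\end{equation}
where $T$ is skew-symmetric and tridiagonal, with $\kappa:=\|T\|>r$. Choose non-zero real vectors with $Tv=\kappa v'$ and $Tv'=-\kappa v$, where $v$ lives on the sites of the parity of $m$ and $v'$ on the others. The eigenvector $v-iv'$ is non-zero at both $m$ and $n$, as the off-diagonal entries of $T$ are non-zero. Put $V':=\Pol v+\Pol v'$.

\smallskip
\noindent
{\bf Step~2.} We claim that $n-m$ is even and that $a_{m-1}$ is parallel to $a_n$. Suppose not. Then \eqref{stretch} shows that $\delta_{m-1},\delta_{n+1}\in V'$. The image of the stretch in $V/V'$ is therefore a submodule, and it is everything because it contains two adjacent sites. So $xV\subset V'$ for $x\in\ker b$. In the marker there are two adjacent sites $j$ at which $b,a_{j-1},a_j$ are independent, and at each of them we get $\delta_{j\pm1}\in V'$. Hence $V'=V$.

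Since $a_{m-1}$ and $a_m$ are independent, $V=\Pol\delta_m$. Thus $V$ has a Hilbert quotient $t\neq0$. Let $\Gamma\delta_j:=(-1)^j\delta_j$, and replace $t$ by $t\oplus t\Gamma$, with $x$ acting by the opposite sign on the second summand. The Gram matrix $G_{ij}:=\langle t(\delta_i),t(\delta_j)\rangle$ then commutes with $\Gamma$ and with every $x$.

We show that
\begin{equation}\label{orth}
G_{n+1,j}=G_{m-1,j}=0\qquad\text{for }m\leq j\leq n.
\end{equation}
By symmetry it suffices to treat $G_{n+1,j}$. Pick a coupling $a_l\notin\operatorname{span}(b,a_n)$. Choose $x,y\in\ker a_l$ with $b(x)=a_n(y)=0$ and $a_n(x)=b(y)=1$. Then $\delta_{n+1}=x\delta_n$, while $x\delta_j=0$ for $m<j<n$. By skew-adjointness, $G_{n+1,j}=0$ for these $j$. Parity settles $j=n$, and also $j=m$ if $k:=n-m$ is even.

Let $k$ be odd, and let $\Pi$ be the projection onto the finitely many sites between the edges $l$ and $n$. It commutes with $y$, whereas $\Gamma$ anticommutes with $x$ and with $y^k$. All the following traces are finite sums, and
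\[
\operatorname{tr}(\Gamma Gy^k\Pi x)=-\operatorname{tr}(\Pi\Gamma Gxy^k)=\operatorname{tr}(\Pi\Gamma Gy^kx).
\]
So $\operatorname{tr}(\Gamma Gy^k[\Pi,x])=0$. Now $[\Pi,x]$ has two equal non-zero entries, at $(n,n+1)$ and $(n+1,n)$, and $Gy^k$ is skew-symmetric. It follows that $(Gy^k)_{n+1,n}=0$. The vector $y^k\delta_n$ is supported on $[m,n]$ and is non-zero at $m$. Hence $G_{n+1,m}=0$, which proves \eqref{orth}.

Apply \eqref{stretch} and \eqref{orth} with $\|x\|=b(x)=1$. We obtain
\begin{equation}\label{kill}
\kappa\|t(v')\|\leq r\|t(v)\|,\qquad \kappa\|t(v)\|\leq r\|t(v')\|.
\end{equation}
So $t$ vanishes on $V'=V$. This contradiction proves the claim.

\smallskip
\noindent
{\bf Step~3.} We show that $\Pol\xi\perp V'$ and that $V/V'$ is thin. By Step~2,
\[
xv'=-\kappa b(x)v,\qquad xv=\kappa b(x)v'+a_n(x)\zeta,
\]
where $\zeta=\alpha\delta_{m-1}+\beta\delta_{n+1}$ and $\alpha\beta\neq0$. In particular $\zeta\in V'=\Pol v'$. In any Hilbert quotient of $V'$, a vector $x\in\ker b\setminus\ker a_n$ annihilates $t(v')$ and has $t(\zeta)$ in its range. So $t(v')\perp t(\zeta)$, and \eqref{kill} holds again. Hence $t(v')=0$, and Lemma~\ref{lem: hilbert}(1) forces $\Pol\xi\perp V'$.

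Choose $y$ outside the kernels of all the couplings. For $k\geq1$,
\begin{equation}\label{relations}
y^{k-1}\zeta\in V'\text{ is supported on }[m-k,n+k]\text{ and is non-zero at both ends.}
\end{equation}
Modulo $V'$, formula \eqref{stretch} reads $xu=b(x)Tu+a_n(x)\ell(u)\delta_{n+1}$ for a linear form $\ell$. Let $F_0$ be the image of $\ker\ell$, and $F_{k+1}$ the image of the sequences on $[m-k,n+k]$. By \eqref{relations}, this flag shows that $V/V'$ is thin.

\smallskip
\noindent
{\bf Step~4.} We conclude by distinguishing three cases.

\underline{\emph{Case~1}: $\Lambda$ has an anchor.} Then $\xi\in\ell^2$. Let $t$ be the orthogonal projection of $V$ to the closure of $\Pol\xi$. For $\eta\in\Pol\xi$ and $r'>r\|x\|$ we have $\langle x^k\eta,\delta_j\rangle=O(r'^k)$. The Cauchy transform of the corresponding spectral measure of $x$ thus extends analytically outside the disc of radius $r'$, and by Stieltjes inversion the measure has no mass there. So $t$ is a Hilbert quotient.

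If $\Lambda$ has an end or an infinite stretch, then $V$ is thin: start the flag there and add one site at a time. Otherwise $t$ factors through the thin module $V/V'$ of Step~3. In both situations Lemma~\ref{lem: hilbert}(2) gives $\lambda\leq N_r(P)^2$.

\underline{\emph{Case~2}: no anchor and no large stretch.} Then $a\in\Omega_r$. As $h^k$ has bandwidth $O(k)$, we get $\lambda^k=(h^k\xi)_0\leq Ck^2N_r(P)^{2k}$ for all $k\geq1$, which suffices.

\underline{\emph{Case~3}: no anchor and at least two large stretches.} Let $c_1<c_2$ be the values of $m+n$ for two of them, and put $\overline V:=V/(\Pol\xi)^\perp$. This module is thin by Step~3. Let $[i,j]$ be a long interval with $i+j=c_1$. By \eqref{relations} for the second stretch, the image of $\delta_{j+1}$ lies in the image of the sequences on $[i,j]$. By \eqref{relations} for the first stretch, so does that of $\delta_{i-1}$. By induction $\overline V$ is finite-dimensional.

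Since $\overline V$ is dual to $\Pol\xi$, the number $\lambda$ is an eigenvalue of $h$ on some simple subquotient of $\overline V$. On that subquotient $w^k\to0$ whenever $\|w\|_\pi<1$. By Lemma~\ref{lem: hilbert}(1) it has a non-zero, hence injective, Hilbert quotient. Lemma~\ref{lem: hilbert}(2) completes the proof.
\end{proof}

\section{Lie polynomials localised at a marker}\label{sec: local}

Fix a marker, with its $K$ and $\sigma$. Call a pair of indices $(p,q)$ \emph{separated} if $p$, $q-p$ and $s-q$ are all at least $50$. We index the edge $\{l,l+1\}$ by $l$.

\begin{lemma}\label{lem: rigid}
Let $(p,q)$ be separated, let $l\notin\{p-1,p,q-1,q\}$, and let $\delta>0$. There is a constant $C$ with the following property. If $W\subset K$ has codimension at most $4$ and $\operatorname{dist}(y_l,W)\geq\delta$, then
\[
|T_{pq}|\leq C\sup_{y\in W,\ \|y\|=1}\big\|[\sigma(y),T]\big\|\qquad\text{for all }T\in\so(s).
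\]
\end{lemma}

\begin{proof}
Otherwise there are sequences $W^n,T^n$ with $T^n_{pq}=1$ for which the supremum tends to $0$. Along a subsequence, each entry of $T^n$ either tends to $0$ or stays away from $0$. In the second case we call the entry, and both of its indices, \emph{active}. Call the edge $k$ active if some active entry has exactly one index in $\{k,k+1\}$.

The matrix $[\sigma(y_k),T^n]$ is supported on the positions with exactly one index in $\{k,k+1\}$. Up to sign, its entries are those of $T^n$ with $k$ and $k+1$ interchanged. So it tends to $0$ for an inactive edge. For an active edge its norm stays away from $0$, and we may assume that its normalisation converges to a matrix $c_k$.

The span of any five $y_k$ contains a unit vector of $W^n$, so any five $c_k$ are linearly dependent. Thus there are at most four matrix positions such that each $c_k$ is non-zero at one of them. Each position lies in the support of at most four $c_k$. Hence there are at most $16$ active edges, and $p-1,p,q-1,q$ are among them.

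Each of the three gaps left by these four edges has at least $48$ edges, of which at most $12$ are active. So each gap contains three consecutive inactive edges, and therefore two consecutive inactive indices. From each of $p$ and $q$, move left and right until such a pair of indices is first met. In each of the four cases we find an inactive index $u$ with one inactive neighbour and one active neighbour. The edge $k$ joining $u$ to its active neighbour is active, and $c_k$ is the only one of the limit matrices whose row $u$ is non-zero.

These four $c_k$ are therefore independent, and a fifth would be independent of them. So the active edges are exactly $p-1,p,q-1,q$, and their $c_k$ are independent. Take a unit vector of $W^n$ in the span of $y_l,y_{p-1},y_p,y_{q-1},y_q$. Its last four coefficients must tend to $0$. This contradicts $\operatorname{dist}(y_l,W^n)\geq\delta$.
\end{proof}

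Put $J:=\omega_{52,54}+\omega_{56,58}+\cdots+\omega_{72,74}\in\so(s)$.

\begin{lemma}\label{lem: X}
There is a diagonal projection $Q\in B$ with $QxQ=0$ for all $x\in\R^d$, and with the following property. For every $\eta>0$ there is a real Lie polynomial $X$ in $K$ such that
\[
\sigma(X)=J,\qquad \|X\|_B\leq1+\eta,\qquad \|(1-Q)X\|_B\leq\eta.
\]
\end{lemma}

\begin{proof}
{\bf Step~1.} Consider skew-symmetric $s\times s$ arrays $\Xi=(\Xi_{pq})$ of real Lie polynomials in $K$. For $y\in K$ set
\[
\nabla_y\Xi:=[\sigma(y)\otimes1+1\otimes y,\ \Xi],\qquad \mathcal{L}:=-\sum_{l=1}^{s-1}\nabla_{y_l}^2.
\]
Choose $\Xi^0$ with $\sigma(\Xi^0_{pq})=\omega_{pq}$. The tensor $\sum\omega_{pq}\otimes\omega_{pq}$ is invariant, so $\sigma$ annihilates the entries of $\nabla_y\Xi^0$.

Evaluate on a chain in $\Omega_R$ with $k$ sites. For the Hilbert--Schmidt product we have $0\leq\mathcal{L}\leq2c$, with $c$ independent of the chain. Each $\exp(t\nabla_y^2)$ is a Gaussian average of orthogonal conjugations. By Trotter's formula, $e^{-t\mathcal{L}}$ is therefore a contraction in the operator norm.

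Let $S_n$ be the rate-one simple random walk at time $n$, and $\mathsf{T}_j$ the Chebyshev polynomials. Then $e^{-n\lambda/c}=\Ex\,\mathsf{T}_{|S_n|}(1-\lambda/c)$ on $[0,2c]$. Conditioning on $|S_n|\leq n^{3/4}$ gives a polynomial $f_n$ of degree at most $n^{3/4}$, with $f_n(0)=1$ and $|f_n(\lambda)-e^{-n\lambda/c}|\leq2n^{-1/2}$ on $[0,2c]$. Put $\Xi^n:=f_n(\mathcal{L})\Xi^0$. Then $\sigma(\Xi^n_{pq})=\omega_{pq}$. Since $\|\Xi^0\|_{\rm HS}\leq C\sqrt k$,
\begin{equation}\label{heat}
\|\Xi^n\|\leq C+C\sqrt{k/n},\qquad \|\nabla_{y_l}\Xi^n\|_{\rm HS}\leq C\sqrt{k/n}.
\end{equation}

Let $D_l$ be the diagonal operator with entries $|a_{i-1}(y_l)|+|a_i(y_l)|$, and let $p,q,l$ be as in Lemma~\ref{lem: rigid}. For two sites $i,j$, let $T\in\so(s)$ be the $(i,j)$-entry of $\Xi^n$, and $W\subset K$ the common kernel of the four couplings at $i$ and $j$. For $y\in W$, the $(i,j)$-entry of $\nabla_y\Xi^n$ is $[\sigma(y),T]$. If $(D_l)_{ii}\geq2R\delta$, then $\operatorname{dist}(y_l,W)\geq\delta$. Applying Lemma~\ref{lem: rigid} to these rows, we get
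\begin{equation}\label{heat2}
\|D_l\Xi^n_{pq}\|\leq2R\delta\|\Xi^n\|+C_\delta\sqrt{k/n}.
\end{equation}

On an arbitrary chain, all these operators have bandwidth $O(n^{3/4})$, and their entries depend only on couplings within that distance. They are thus block tridiagonal, and each block can be computed on a chain with $k=O(n^{3/4})$ sites. The norm of a block tridiagonal matrix is at most three times the supremum of the norms of its blocks. By \eqref{heat} and \eqref{heat2}, the $\Xi^n_{pq}$ are bounded in $B$, while $\nabla_y\Xi^n$ and $D_l\Xi^n_{pq}$ tend to $0$ in norm.

\smallskip
\noindent
{\bf Step~2.} Let $(F_{pq})$ be a weak$^*$ cluster point of $\Xi^n$ in $B^{**}$, and define a linear map by $\rho(\omega_{pq}):=F_{pq}$. By Step~1,
\[
[Y,\rho(T)]=\rho([\sigma(Y),T])\qquad(T\in\so(s))
\]
for $Y\in K$, and hence for every Lie polynomial $Y$ in $K$. Taking $Y=\Xi^n_{pq}$ and passing to the limit shows that $\rho$ is a Lie homomorphism. It integrates to a unitary representation of $\mathrm{Spin}(s)$, which commutes with $C_l:=y_l-F_{l+1,l}$.

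For $p,q,l$ as above we have $D_lF_{pq}=0$, so $(F_{l+1,l}+C_l)F_{pq}=y_lF_{pq}=0$. Conjugate by the rotation that changes the signs of the coordinate $l$ and of one coordinate outside $\{l,l+1,p,q\}$. This gives
\[
F_{l+1,l}F_{pq}=0,\qquad C_lF_{pq}=0.
\]
By further conjugation, $F_{p'q'}F_{pq}=0$ for any two disjoint pairs. So every weight of $\rho$ has at most one non-zero coordinate, and $\rho$ is a sum of trivial and standard representations.

Consequently $F_{pq}=E_{pq}-E_{qp}$ for a system of matrix units $E_{pq}$ that commute with each $C_l$. Every $l$ admits a suitable separated pair, so $C_l$ annihilates all these units. Let $\HH_p$ be the range of $E_{pp}$. Then $y_l$ maps $\HH_l$ onto $\HH_{l+1}$, and $\HH_{l+1}$ onto $\HH_l$. Using $q=130$ or $q=132$, we also have
\begin{equation}\label{support}
D_l\HH_p=0\qquad\text{for }50\leq p\leq80\text{ and }l\neq p-1,p.
\end{equation}

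\smallskip
\noindent
{\bf Step~3.} In each chain, \emph{label} the edge $j$ by the least $l\in\{1,\ldots,s-1\}$ that maximises $|a_j(y_l)|$. Let $Q_p$ project onto the sites at the centre of four consecutive edges labelled $p-2,p-1,p,p+1$, read in either direction. Put $Q:=Q_{52}+Q_{54}+\cdots+Q_{74}$. No two sites of $Q$ are adjacent, so $QxQ=0$.

We claim that $E_{pp}\leq Q_p$ for these $p$. The diagonal operators generate a commutative von Neumann subalgebra of $B^{**}$, normalised by the shift. Its projections form a Boolean algebra on which the shift acts, so we may treat them as sets of sites. Say that an edge \emph{carries} $l$ on the support projection of $\operatorname{diag}(a_j(y_l))$. An edge that carries $l$ and nothing else has label $l$.

By \eqref{support}, $\HH_p$ is supported on sites whose edges carry only $p-1$ and $p$. Since $\HH_p=y_{p-1}\HH_{p-1}$, its support is joined to that of $\HH_{p-1}$ by an edge carrying $p-1$. By \eqref{support} at both ends, this edge carries nothing else. Likewise its support is joined to that of $\HH_{p+1}$ by an edge carrying only $p$. The same holds with $p\pm1$ in place of $p$, and the claim follows.

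Thus $\|\rho(J)\|\leq1$ and $(1-Q)\rho(J)=0$. Moreover $\rho(J)$ is a weak$^*$ cluster point of real Lie polynomials $X^n$ with $\sigma(X^n)=J$. By the Hahn--Banach theorem, the convex hull of the pairs $(X^n,(1-Q)X^n)$ is at distance zero from $\{(b,0):b\in B,\ \|b\|\leq1\}$. This gives $X$.
\end{proof}

The commutator with $J$ has eigenvalues twice as large as the norm of $J$. This lets us turn the approximate statements of Lemma~\ref{lem: X} into exact ones.

\begin{proposition}\label{prop: proj}
For every $\e>0$ there are projections $e_1,e_2,e_3\in A^{**}$, with sum $1$ and $e_k^\top=e_k$, such that:
\begin{enumerate}
\item $1-2e_1$ and $1-2e_2$ lie in $\exp\GG$;
\item $\|(e_1+e_2)x_i(e_1+e_2)\|\leq\e$ for $i=1,\ldots,d$;
\item some $g\in(e_1\GG e_2)(e_2\GG e_3)$ is a norm limit of real polynomials in $K$ and has $\sigma(g)\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathfrak{g}_K$ be the norm closure in $A$ of the complex Lie polynomials in $K$. Take $X$ from Lemma~\ref{lem: X}, with $\eta\leq1/10$ and $8R\eta\leq\e$, and put $H:=-iX$. Let $f_1,\ldots,f_6$ be an orthonormal basis of the eigenspace of $-iJ$ for the eigenvalue $1$. Choose $Y_0\in\mathfrak{g}_K$ with
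\[
\sigma(Y_0)=\sum_{k=1}^3k\,\big(f_{2k-1}f_{2k}^\top-f_{2k}f_{2k-1}^\top\big).
\]
Let $\psi(\lambda)=\int\widehat\psi(t)e^{it\lambda}\,dt$ be smooth and supported in $[1.9,2.1]$, with $\psi(2)=1$. Set
\[
Z:=\int\widehat\psi(t)\,e^{itH}Y_0e^{-itH}\,dt\in\mathfrak{g}_K.
\]
Then $\sigma(Z)=\sigma(Y_0)$. Let $P_\pm$ be the spectral projections of $\pm H$ for $[1/2,\infty)$. As $\|H\|\leq1.1$, the support of $\psi$ forces $Z=P_+ZP_-$. In particular $Z^2=0$.

It follows that $ZYZ=-\frac12[Z,[Z,Y]]\in\mathfrak{g}_K$ for all $Y\in\mathfrak{g}_K$. By induction, $Z(Z^*Z)^m\in\mathfrak{g}_K$ for all $m$. So all odd powers of $\Theta:=Z-Z^*$ lie in $\mathfrak{g}_K$. Hence odd continuous functions of $\Theta$ lie in $\mathfrak{g}_K$, and odd bounded Borel functions of $\Theta$ lie in $\GG$. Since $\Theta^*=\Theta^\top$, it is a limit of real polynomials. The non-zero eigenvalues of $\sigma(|\Theta|)$ are $1,2,3$.

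For $k=1,2$, let $e_k$ be the spectral projection of $|\Theta|$ for $(k-\frac12,k+\frac12)$, and put $e_3:=1-e_1-e_2$. Then $1-2e_k=\exp(\pi\Theta|\Theta|^{-1}e_k)$, which gives (1). Next, $e_1+e_2\leq P_++P_-$, so $\|(1-Q)(e_1+e_2)\|\leq2\eta$. Together with $Qx_iQ=0$ and $\|x_i\|_B\leq2R$, this gives (2).

For $k=1,2,3$ put $\Theta_k:=\Theta\chi_k(|\Theta|)$, where $\chi_k$ is real, continuous and supported in $(k-\frac12,k+\frac12)$, with $\chi_k(k)=1$. For $k\neq l$ and a real Lie polynomial $Y$ in $K$,
\[
\Theta_kY\Theta_l=-e_k[\Theta_k,[\Theta_l,Y]]e_l\in e_k\GG e_l.
\]
The matrices $\sigma(\Theta_k)$ are non-zero and have orthogonal ranges, and $\sigma(Y)$ can be any element of $\so(s)$. So $g:=(\Theta_1Y\Theta_2)(\Theta_2Y'\Theta_3)$ satisfies (3) for suitable $Y,Y'$.
\end{proof}

\section{Construction of the bounded Lie series}\label{sec: proof}

\subsection{From Lie ideals to associative ideals}

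Fix a marker and projections as in Proposition~\ref{prop: proj}. Write $\{b\}:=b-b^\top$. Let $\MM$ be a weak$^*$-closed, $*$-closed ideal of $\GG$, and put $\MM_{kl}:=e_k\MM e_l$ for $k\neq l$.

Conjugation by $1-2e_1$ and by $1-2e_2$ preserves $\MM$. Hence $\MM$ contains the diagonal part $\sum_ke_kYe_k$ of each of its elements $Y$, and it contains $\{y\}$ for every $y\in\MM_{kl}$. If $k,l,m$ are distinct, $y\in\GG_{kl}$ and $y'\in\GG_{lm}$, then $[\{y\},\{y'\}]=\{yy'\}$. Therefore
\begin{equation}\label{peirce}
\GG_{kl}\MM_{lm}+\MM_{kl}\GG_{lm}\subset\MM_{km}.
\end{equation}

Let $\CC$ be the von Neumann algebra generated by the $e_k$ and the $\GG_{kl}$. Consider products $y_1\cdots y_n$ with $y_j\in\GG_{k_{j-1}k_j}$, where the word $k_0\cdots k_n$ contains all three indices and at least one factor $y_j$ lies in $\MM_{k_{j-1}k_j}$. Their weak$^*$-closed span $\BB(\MM)$ is an ideal of $\CC$, stable under transposition. So $\BB(\MM)=z(\MM)\CC$ for a projection $z(\MM)=z(\MM)^\top$. Write $\BB:=\BB(\GG)$ and $z:=z(\GG)$. Every such product passes through each index, so each $ze_k$ has central support $z$ in $\BB$.

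Call a functional $\phi\in A^*$ \emph{skew} if $\phi(b^\top)=-\phi(b)$ for all $b$.

\begin{lemma}\label{lem: peirce}
\hfill
\begin{enumerate}
\item $z(\MM)$ is central in $A^{**}$, and $e_k\BB(\MM)e_l\subset\MM_{kl}$ for $k\neq l$.
\item With $z':=z-z(\MM)$, we have $z'\MM_{kl}=0$, and $z'\MM$ commutes with $\CC$.
\item A skew functional that annihilates $\MM$ also annihilates $[\CC,\BB(\MM)]$.
\item $zx_i=x_i'+x_i''$, where $x_i'\in\BB$, $x_i''$ commutes with $\BB$, and $\|x_i''\|\leq\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The off-diagonal part of $Y\in\GG$ lies in $\CC$. The commutator with its diagonal part preserves every $\GG_{kl}$ and $\MM_{kl}$. So $\ad Y$ restricts to a derivation of $\BB(\MM)$, and therefore annihilates its unit. Thus $z(\MM)$ is central.

By \eqref{peirce}, we may delete from the word any letter whose two neighbours differ. Suppose that $k_0\neq k_n$, and let $c$ be the third index. Deleting letters next to occurrences of $c$, we reach a word $k_0\,c\,j_1\,c\cdots c\,k_n$. Since $k_0\neq k_n$, some $c$ has different neighbours and can be deleted. By induction on the number of occurrences of $c$, the word reduces to $k_0k_n$.

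(2) We have $z\MM_{kl}\subset\BB(\MM)$, so $z'\MM_{kl}=0$. Hence $z'Y$ commutes with the $e_k$ for $Y\in\MM$. For $y\in\GG_{kl}$ it follows that $[z'Y,y]=z'e_k[Y,\{y\}]e_l\in z'\MM_{kl}=0$.

(3) Such a functional satisfies $\phi(b)=\frac12\phi(\{b\})$. By (1), it annihilates the off-diagonal blocks of $\BB(\MM)$, and in particular $[e_k,\BB(\MM)]$. Let $y\in\GG_{kl}$, $b\in\BB(\MM)$ and $b':=e_lbe_k\in\MM_{lk}$. The diagonal part of $[y,b]$ is $[y,b']$, and $\{[y,b']\}=[\{y\},\{b'\}]\in\MM$. So $\phi([y,b])=0$. Finally, the elements $c\in\CC$ with $\phi([c,\BB(\MM)])=0$ form a weak$^*$-closed algebra, because $[cc',b]=[c,c'b]+[c',bc]$.

(4) By (F2) there is a decomposition with the first two properties. Then $ze_1x_ie_1=e_1x_i'e_1+x_i''e_1$ has norm at most $\e$. Apply (F3) to $e_1x_i'e_1$ in $e_1\BB e_1$. We obtain a central $c_i\in\BB$ with $\|(c_i+x_i'')e_1\|\leq\e$. Multiplication by $e_1$ is isometric on the commutant of $\BB$ in $zA^{**}$, since $ze_1$ has central support $z$. Replace $x_i',x_i''$ by $x_i'-c_i$ and $x_i''+c_i$.
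\end{proof}

By (4), every Lie polynomial $Y$ splits as
\begin{equation}\label{split}
zY=Y(x')+Y(x''),\qquad Y(x')\in\BB,\qquad \|Y(x'')\|\leq\|Y\|_\e.
\end{equation}

\subsection{The correction step}

\begin{proposition}\label{prop: correct}
There is an absolute constant $C_0$ with the following property. For all $P\in\mathfrak{i}$ and $r,R,\eta>0$, there is $Y\in\mathfrak{i}$ with
\[
\|Y\|_r<\eta,\qquad N_R(P-Y)<N_{C_0r}(P)+\eta.
\]
\end{proposition}

\begin{proof}
Let $\mathfrak{n}$ be the set of limits in $A$ of sequences $Y_n\in\mathfrak{i}\otimes\C$ with $\|Y_n\|_r\to0$. Taking real parts increases neither norm, so it suffices to prove that
\begin{equation}\label{goal}
\operatorname{dist}_A(P,\mathfrak{n})\leq N_{C_0r}(P).
\end{equation}
Let $\mathfrak{N}\subset\mathfrak{I}$ be the weak$^*$ closures of $\mathfrak{n}$ and $\mathfrak{i}_0\otimes\C$. Both are $*$-closed ideals of $\GG$. Fix $0<\e\leq r$. For every marker we obtain central projections
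\[
z_1:=z(\mathfrak{N})\ \leq\ z_2:=z(\mathfrak{I})\ \leq\ z.
\]
We treat the resulting pieces in four steps.

\smallskip
\noindent
{\bf Step~1.} Let $z_\infty$ be the complement of the supremum of the projections $z$ over all markers. We claim that $z_\infty P=0$. Otherwise $z_\infty\St\neq0$, and Corollary~\ref{cor: marker} gives a marker whose element $g$ satisfies $0<\|\sigma(g)\|\leq\|z_\infty g\|$. But $g\in\BB$, so $z_\infty g=0$.

\smallskip
\noindent
{\bf Step~2.} Let $Y\in\mathfrak{i}_0$. By Lemma~\ref{lem: peirce}(2) and \eqref{split}, $(z-z_2)Y(x')$ is central in $\BB$. Since $P\in[\mathfrak{f},\mathfrak{i}_0]$, we get $(z-z_2)P(x')=0$. Hence
\[
\|(z-z_2)P\|\leq\|P\|_\e.
\]

\smallskip
\noindent
{\bf Step~3.} Put $z':=z_2-z_1$. We show that $\|z'P\|\leq N_{C_0r}(P)$.

Fix a basis vector $x$, and let $\partial:=-i\ad x$. On $\E_r$ it has norm at most $2r$. On $A$ the group $e^{it\partial}$ is isometric, and the spectrum of $\partial$ lies in $[-4R,4R]$. By Fourier inversion, $f(\partial)$ is defined on $A$ for smooth $f$, with norm controlled by the $C^2$-norm of $f$ on $I_R:=[-4R-1,4R+1]$.

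Let $\chi(\lambda)=\chi_0(\lambda/r)$, where $\chi_0$ is a fixed smooth compactly supported function equal to $1$ on $[-3,3]$. By scaling, $\|\partial\chi(\partial)\|\leq C_1r$ on $A$, with $C_1$ absolute. The set $\{|\lambda|\leq3r\}\cup I_R\subset\C$ is compact with connected complement. By Mergelyan's theorem, the function equal to $0$ on the disc and to $-\chi''$ on $I_R$ is a uniform limit of polynomials. Integrating twice from $0$ gives polynomials $g_n$ with $g_n(0)=0$, which tend to $0$ uniformly on the disc and to $1-\chi$ in $C^2(I_R)$.

For $Y\in\mathfrak{i}_0$, the sequence $g_n(\partial)Y$ shows that $Y-\chi(\partial)Y\in\mathfrak{n}$. By weak$^*$ continuity, $Y-\chi(\partial)Y\in\mathfrak{N}$ for all $Y\in\mathfrak{I}$. Thus
\begin{equation}\label{band}
\operatorname{dist}([x,Y],\mathfrak{N})\leq C_1r\|Y\|\qquad(Y\in\mathfrak{I}).
\end{equation}

Let $y\in(1-e_1)z'\BB e_1$. By Lemma~\ref{lem: peirce}, $\{y\}\in\mathfrak{I}$ and $z'(1-e_1)\mathfrak{N}e_1=0$. Taking this corner in \eqref{band} gives
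\[
\|(1-e_1)xy-ye_1xe_1\|\leq2C_1r\|y\|.
\]
So $b:=z'(1-e_1)x'(1-e_1)$ satisfies $\|by\|\leq(2C_1r+2\e)\|y\|$ for all such $y$. The algebra $(1-e_1)z'\BB(1-e_1)$ acts faithfully on the Hilbert module $(1-e_1)z'\BB e_1$, because $ze_1$ has central support $z$. The action is therefore isometric, and we obtain
\[
\|z'(1-e_1)x(1-e_1)\|\leq(2C_1+3)r.
\]
The same bound holds with $e_2$ in place of $e_1$. The two remaining blocks, $e_1xe_2$ and $e_2xe_1$, have norm at most $\e$. Hence $\|z'x\|\leq C_0r$, with $C_0:=9(2C_1+3)$. Proposition~\ref{prop: small} now gives the claim.

\smallskip
\noindent
{\bf Step~4.} By the Hahn--Banach theorem, $\operatorname{dist}_A(P,\mathfrak{n})$ is the maximum of $\operatorname{Re}\phi(P)$ over the skew functionals of norm at most one that annihilate $\mathfrak{n}$. Indeed, passing to the skew part of a functional does not increase its norm or change its values on $\GG$. This set is convex and weak$^*$ compact, so we may take the maximiser $\phi$ to be an extreme point.

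Fix a marker and put $\phi_1:=\phi(z_1\,\cdot\,)$. For $Y\in\mathfrak{i}\otimes\C$, the element $z_1Y(x')$ is a sum of commutators in $\BB(\mathfrak{N})$. Lemma~\ref{lem: peirce}(3) and \eqref{split} give
\[
|\phi_1(Y)|\leq\|Y\|_\e\leq\|Y\|_r.
\]
So $\phi_1$, which is skew, also annihilates $\mathfrak{n}$. As $z_1$ is central, $\|\phi\|=\|\phi_1\|+\|\phi-\phi_1\|$. By extremality, either $\phi_1=\phi$ or $\phi_1=0$.

If $\phi_1=\phi$ for some marker, then $|\phi(P)|\leq\|P\|_\e$. Otherwise $\phi$ is carried by the complement of the supremum of all the $z_1$. That central projection is covered by $z_\infty$ and the projections $z-z_2$ and $z_2-z_1$, to which Steps~1--3 apply. In either case
\[
|\phi(P)|\leq\max\big\{\|P\|_\e,\ N_{C_0r}(P)\big\}.
\]
Letting $\e\to0$ proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
By Lemma~\ref{lem: ideal}, there is a non-zero $L_1\in\mathfrak{i}$ with $N_{C_0}(L_1)<1$. Suppose that $L_n\in\mathfrak{i}$ satisfies $N_{C_0n}(L_n)<1$. Proposition~\ref{prop: correct}, with $r=n$ and $R=C_0(n+1)$, gives $L_{n+1}\in\mathfrak{i}$ such that
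\[
\|L_{n+1}-L_n\|_n\leq2^{-n-1}\|L_1\|_1,\qquad N_{C_0(n+1)}(L_{n+1})<1.
\]
The $L_n$ converge in $\E_\infty$ to a Lie series $L$. It is non-zero, since $\|L-L_1\|_1\leq\frac12\|L_1\|_1$. For any tridiagonal $M$ we have $\|\tilm(L_n)\|<1$ for all large $n$, and so $\|\tilm(L)\|\leq1$.
\end{proof}

\section{Non-determination of measures}\label{sec: measures}

\begin{proof}[Proof of Corollary~\ref{cor: measures}]
Let $\varphi\geq0$ be a Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$. With $L$ from Theorem~\ref{thm: main}, define
\[
\mu_\theta:=\sum_{n\in\Z}\varphi(n+\theta)\,\delta_{\exp((n+\theta)L)}.
\]
The map $t\mapsto\exp(tL)\in\mathcal{G}(\R^d)$ is injective, so these measures are mutually singular. Each coordinate of $\exp(tL)$ is a polynomial in $t$, so all their moments are finite. By Poisson summation,
\[
\sum_{n\in\Z}\varphi(n+\theta)\,e^{i\lambda(n+\theta)}=\int_\R\varphi(t)\,e^{i\lambda t}\,dt\qquad\text{for }|\lambda|\leq1.
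\]
Taking $\lambda=0$ shows that $\mu_\theta$ is a probability measure. For tridiagonal $M$, the matrix $\tilm(L)$ is skew-symmetric with spectrum in $i[-1,1]$. Diagonalising it gives
\[
\Phi_{\mu_\theta}(M)=\int_\R\varphi(t)\exp\big(t\tilm(L)\big)\,dt,
\]
which does not depend on $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: paths}]
Let $\mathcal{S}$ be the closure in $\E_\infty$ of the group of signatures of piecewise linear paths. The Trotter product formula and the commutator formula hold in each $\E_r$. So the set of $Y\in\E_\infty$ with $\exp(\R Y)\subset\mathcal{S}$ is a closed Lie algebra. It contains $\R^d$, and hence it contains $L$.

Approximate each atom of $\mu_0$ and of $\mu_{1/2}$ in $\E_\infty$ by a sequence of such signatures, keeping its weight. This defines laws $\nu_n\to\mu_0$ and $\nu_n'\to\mu_{1/2}$. For group-like $X,X'$ and tridiagonal $M$ with $\|M\|\leq R$,
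\[
\big\|\tilm(X)-\tilm(X')\big\|\leq\min\big\{2,\ \|X-X'\|_R\big\}.
\]
The conclusion follows from dominated convergence and Corollary~\ref{cor: measures}.
\end{proof}

\end{document}
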